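# Why Routers Disagree: A Cubic Width Threshold for Top-K Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite-width theory suggests that sufficiently wide networks trained on the same data learn the same function. For Top-K Mixture-of-Experts (MoE) networks with shared router noise, this is known for a fixed number of steps. We determine the width $n$ that it requires when training lasts $\Theta(d)$ SGD steps on $d$-dimensional Gaussian inputs. The experts are linear, the parametrisation is μP-MoE, and every layer is trained.

Loss curves agree across widths once $n\gg d$. Routing and predictions instead have a sharp threshold at $n\asymp d^3$. Above it, two independently initialised networks route every training token identically. Below it, they route a non-vanishing fraction of tokens differently and learn different functions, even when their initial difference tends to zero. Hence no seed-independent limit describes the trained network for $d\ll n\ll d^3$. The cause is an avalanche in which routing flips create further flips. Smoothing the gate or replaying the routes lowers the requirement to $n\gg d$. The results hold while the weights stay bounded, which we prove for arbitrarily long training at a small enough base learning rate.

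## 1 Introduction

An MoE layer uses a router to send each token to a few of its experts [1]. Large MoEs are tuned through narrow proxies, and the justification for this comes from infinite-width limits [2, 3]. If the proxy and the target are both close to one limit, then they are close to each other.

Dhir, Cevher and Vankadara [4] derived such limits for MoEs with a fixed number of experts. They observed that Top-K selection can turn vanishing finite-width fluctuations into different routing decisions. They then recovered a deterministic limit by adding router noise and conditioning on it. Their transfer procedure accordingly reuses one noise sequence at every width.

That limit fixes the number of steps, so a wide enough network never meets a token close enough to a tie for its fluctuations to matter. Longer runs do meet such tokens. The question is whether the resulting flips remain a small correction or change what the network learns.

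We answer this for the network, parametrisation and shared noise of [4]. We let the input dimension $d$ grow and train for $\Theta(d)$ steps, the time scale on which online SGD changes the loss. Our contributions are the following.

- **The loss transfers at linear width.** For $n\gg d$, Top-K networks of different widths have asymptotically equal loss curves (Theorem 5.1).
- **The learned function transfers only at cubic width.** For $n\gg d^3$, no training token is routed differently. For $n\ll d^3$, routing and predictions differ at order one after any positive fraction of training (Theorem 5.2).
- **No other limit repairs this.** Below the threshold, no rule computed from the data and router noise alone approximates the trained network (Corollary 5.3).
- **The cause is the discontinuity of the gate.** A smooth gate that still executes at most $K$ experts needs only $n\gg d$. So does replaying the proxy's routes (Theorem 4.1).

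## 2 Setup and Background

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms.

### 2.1 Mixture of Experts

**Definition 2.1 (Top-K MoE network).** Fix $m>K\ge1$. The weights are $\theta=(U,R,W_1,\dots,W_m,v)$, where $U\in\mathbb R^{n\times d}$, $R\in\mathbb R^{n\times m}$, $W_k\in\mathbb R^{n\times n}$ and $v\in\mathbb R^n$. For an input $x$ and router noise $b\in\mathbb R^m$,

$$h=R^\top Ux,\qquad z=h+b,\qquad a_k=v^\top W_kUx,\qquad f=\sum_{k=1}^m G_k(z)\,a_k .$$

Here $G(z)=G^{S}(z)$, where $S$ indexes the $K$ largest entries of $z$. The gate $G^S_k$ vanishes for $k\notin S$. For $k\in S$ it is either the sigmoid of $z_k$ or the softmax over $S$. For softmax we take $K\ge2$, since otherwise the router receives no gradient. Gradients are computed with $S$ held fixed.

The network depends on its weights through the effective router $B=U^\top R$ and the effective experts $A=U^\top(W_1^\top v,\dots,W_m^\top v)$. We set $\Theta=(B,A)\in\mathbb R^{d\times2m}$, so that $(h,a)=\Theta^\top x$.

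### 2.2 Parametrisation and Scaling

All entries of $\theta_0$ are independent $\mathcal N(0,1/n)$, and all layers use one step size. This is μP-MoE for SGD [4, Table 1], written in the coordinates

$$\mathbf W^1=\sqrt n\,U,\qquad \mathbf W^2=R^\top/\sqrt n,\qquad \mathbf W^{3,k}=W_k,\qquad \mathbf W^4=v^\top/\sqrt n .$$

**Setting 2.2.** A token is a triple $(x,y,b)$ with

$$x\sim\mathcal N(0,I_d),\qquad y=g(\Theta_*^\top x)+\sigma\zeta,\qquad b\sim\mathcal N(0,\beta^2I_m),$$

where $\zeta\sim\mathcal N(0,1)$ and $x,\zeta,b$ are independent. The matrix $\Theta_*\in\mathbb R^{d\times r}$ has orthonormal columns. The function $g$ is smooth, and it and all its derivatives grow at most polynomially.

Each SGD step uses a fresh token, the loss $\frac12(f-y)^2$ and the step size $\alpha=\eta/d$. The quantities $m,K,r,g$ and $\eta,\sigma,\beta,T>0$ are fixed as $d\to\infty$.

We compare independently initialised runs $\theta_s,\theta'_s$ of widths $n,n'$ with $d\le n\le n'$. They receive **the same tokens, including the router noise**, as in [4, Algorithm 1]. The width $n'$ may grow arbitrarily fast. Primes always refer to the second run.

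Since $|x|^2\approx d$, this step size changes the output on the current token by order one.

### 2.3 Desirable Asymptotic Behaviours

**Definition 2.3 (Stability).** Fix $M>0$. Let $\tau$ be the first step at which $|\theta_s-\theta_0|>M$ or $|\theta'_s-\theta'_0|>M$, or $\lceil Td\rceil$ if that is earlier. Training is *stable* if $\mathbb P(\tau=\lceil Td\rceil)\to1$.

Our theorems concern the steps $s<\tau$ and hold for every $M$ and $T$. The next result shows that this range can be long.

**Proposition 2.4.** *For every $\eta$ and $M$, training is stable for some $T>0$. Moreover, for every $T_0>0$ there are $M,\eta_0>0$ such that training is stable whenever $\eta\le\eta_0$ and $T=T_0/\eta$.*

**Definition 2.5 (Consistency across widths).** With the weights fixed at step $s$ and a fresh token fed to both networks, define

$$\mathrm{Loss}_s=\tfrac12\mathbb E(f-y)^2,\qquad \mathrm{Route}_s=\mathbb P(S\ne S'),\qquad \mathrm{Pred}_s=\mathbb E(f-f')^2 .$$

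Tuning on a proxy needs $\mathrm{Loss}_s-\mathrm{Loss}'_s\to0$. Describing both networks by one limit also needs $\mathrm{Route}_s\to0$ and $\mathrm{Pred}_s\to0$.

## 3 Related Work

The closest work is [4], whose Top-K limit fixes both $d$ and the number of steps. Our results do not contradict it; they determine the width at which its conclusion survives when both grow. Other MoE scaling limits are derived with dynamical mean-field theory in [5, 6]. For dense networks, agreement of predictions across widths is documented in [7]. Learning-rate transfer is proved for linear networks at fixed horizons in [8], and growing horizons are studied in [9, 10]. To our knowledge, no earlier result gives a width threshold for consistent Top-K routing, or separates it from the width needed for consistent losses.

Xin [11] reports that changing the parallelism layout of MoE pretraining changes the model but not its quality, with flips that begin at near-ties and then spread. We prove a phenomenon of this kind. Tran Huu et al. [12] analyse the discontinuities of a fixed Top-K map and propose smoothing them. Routing replay has been used to stabilise reinforcement learning with MoEs [13]. Neither remedy is new here; we prove their effect on the required width.

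Several of our methods have precedents. Expanding trained weights in products of the initial matrices follows Chizat et al. [14]. Tracking high-dimensional SGD through inner products follows [15, 16]. Disagreement at a rate proportional to the distance between two learners also drives the synchronisation dynamics of threshold networks [17]. Finite-time separation from a vanishing initial difference is called spontaneous stochasticity in the theory of rough flows [18, 19].

## 4 Scaling Smoothly Gated MoEs

We first treat the cases in which a small change of logits cannot cause a large change of gradient.

**Theorem 4.1 (Linear width suffices without flips).** *Suppose that one of the following holds.*

1. *Both runs use a $C^2$ gate $G$ with $G$, $\nabla G$ and $\nabla^2G$ bounded, in place of Top-K.*
2. *The first run uses Top-K, and the second replays its routes. That is, the second run uses $G^{S}(z')$, with $S$ selected by the first run.*

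*Then $\max_{s<\tau}|\Theta_s-\Theta'_s|=O_{\mathbb P}(\sqrt{d/n})$.*

This rate is attained at initialisation, so training amplifies the initial difference by a bounded factor.

Case 1 covers soft routing, and it also covers sparse gates. Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a fixed margin $\omega>0$, put

$$G_k(z)=\mathrm{sigmoid}(z_k)\,\Psi\Big(\sum_{l\ne k}\Psi\big((z_k-z_l)/\omega\big)-(m-K-1)\Big).$$

This is nonzero only if $z_k$ exceeds at least $m-K$ other logits, so at most $K$ experts are executed. It equals the sigmoid Top-K gate whenever the $K$-th and $(K+1)$-th logits differ by at least $\omega$.

## 5 Scaling Top-K MoEs

### 5.1 The Loss Transfers at Linear Width

**Theorem 5.1.** *For Top-K routing, if $n/d\to\infty$, then $\max_{s<\tau}|\mathrm{Loss}_s-\mathrm{Loss}'_s|\to0$ in probability.*

In particular, take a finite set of stable base learning rates. The best one at width $n$ gives a loss within $o_{\mathbb P}(1)$ of the best at width $n'$.

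### 5.2 The Learned Function Transfers Only at Cubic Width

**Theorem 5.2 (Cubic threshold).** *Consider Top-K routing.*

1. *Suppose $n/d^3\to\infty$. With probability tending to one, the two runs select the same experts at every step $s<\tau$. Also, $\max_{s<\tau}(\mathrm{Route}_s+\mathrm{Pred}_s)\to0$ in probability.*
2. *Suppose $n/d^3\to0$. For every $t\in(0,T)$ there is a constant $C$, independent of the widths, such that for all $\varepsilon>0$,*

$$\limsup_{d\to\infty}\ \mathbb P\Big(\min(\mathrm{Route}_s,\mathrm{Pred}_s)<\varepsilon\ \text{ for some } s\in[td,\tau)\Big)\le C\varepsilon .$$

In part 2, the separation occurs before any fixed fraction of training has passed, and it persists. For $d\ll n\ll d^3$, the runs therefore have asymptotically equal initial functions and loss curves, yet learn different functions.

**Mechanism.** The following heuristic guides the proof. Let $\delta$ be the distance between the effective routers. A token is routed differently with probability of order $\delta$. Initially $\delta\asymp\sqrt{d/n}$, so flips occur within $d$ steps when $d\sqrt{d/n}\gg1$. This gives the threshold.

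A flip moves the routers apart by order $d^{-1/2}$ along that token's input. Different inputs are nearly orthogonal, so these displacements add in square. In the time variable $t=s/d$, this suggests

$$\frac{\mathrm d}{\mathrm dt}\,\delta^2\asymp\delta .$$

The right side is not Lipschitz in $\delta^2$. Any positive initial value, however small, becomes macroscopic in finite time.

The main difficulty is to show that later training, which moves every layer, does not erase these displacements. Lemma D.3 does this.

### 5.3 Consequences

**Corollary 5.3 (No seed-independent limit).** *Let $d\le n=o(d^3)$ and $s=\lceil td\rceil$, where $0<t<T$. Let $\hat S(x,b)$ and $\hat f(x,b)$ be any routing rule and predictor computed from the training tokens alone. Let $\mathcal E$ be the event that $|\theta_u-\theta_0|\le M$ for all $u\le s$, and that the network at step $s$ satisfies $\mathbb P(S\ne\hat S)<\varepsilon$ on a fresh token. Then $\limsup_d\mathbb P(\mathcal E)\le C\sqrt\varepsilon$. The same holds with $\mathbb E(f-\hat f)^2$ in place of $\mathbb P(S\ne\hat S)$.*

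This applies to the infinite-width limit conditioned on the router noise. It also applies to any seed-independent finite-width correction of that limit.

**Corollary 5.4 (Small perturbations).** *Let $n'=n\ge d$. Suppose the runs share all initial weights except that $U_0=\sqrt{1-\xi^2}\,U'_0+\xi\tilde U$, where $\tilde U$ is an independent copy of $U'_0$ and $0<\xi\le1$. If $\xi\gg\sqrt{n/d^3}$, the conclusion of Theorem 5.2(2) holds.*

For $n\asymp d$, any relative perturbation of this form much larger than $1/d$ changes the learned function.

## 6 Discussion

For Top-K MoEs, transferring a learning rate and reproducing a network require widths of different orders. Matching loss curves across widths are therefore not evidence that the routers or predictions have converged. Shared router noise makes the fixed-horizon limit deterministic, but over $\Theta(d)$ steps it couples the runs only beyond width $d^3$.

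Our proofs use linear experts, Gaussian inputs, label noise, router noise and single-token SGD. We do not treat nonlinear experts, Adam, noiseless routers or the critical window $n\asymp d^3$. The size of the disagreement depends on $\eta$ and the other fixed constants, and we do not compute it. We report no experiments.

## References

[1] N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. ICLR, 2017.

[2] G. Yang and E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

[3] G. Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. NeurIPS, 2021.

[4] A. Dhir, V. Cevher and L. C. Vankadara. Why routers freeze: Infinite width learning dynamics for mixture of experts. NeurIPS, 2026.

[5] T. Jiang, B. Bordelon, C. Pehlevan and B. Hanin. Hyperparameter transfer with mixture-of-expert layers. arXiv:2601.20205.

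[6] L. C. Vankadara, M. Haas, L. Hayward, S. Bordt and A. Breccia. How to scale mixture-of-experts: From μP to the maximally scale-stable parameterization. arXiv:2605.14200.

[7] N. Vyas et al. Feature-learning networks are consistent across widths at realistic scales. arXiv:2305.18411.

[8] S. Hayou. A proof of learning rate transfer under μP. arXiv:2511.01734.

[9] M. Sakai and M. Imaizumi. Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.

[10] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[11] E. Xin. MoE pretraining: Parallelism layout changes the model, not quality. arXiv:2611.15271.

[12] T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036.

[13] C. Zheng et al. Group sequence policy optimization. arXiv:2507.18071.

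[14] L. Chizat, M. Colombo, X. Fernández-Real and A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980.

[15] D. Saad and S. Solla. On-line learning in soft committee machines. Physical Review E 52, 1995.

[16] G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. NeurIPS, 2022.

[17] A. Ruttor, W. Kinzel and I. Kanter. Dynamics of neural cryptography. Physical Review E 75, 2007.

[18] D. Bernard, K. Gawędzki and A. Kupiainen. Slow modes in passive advection. Journal of Statistical Physics 90, 1998.

[19] Y. Le Jan and O. Raimond. Integration of Brownian vector fields. Annals of Probability 30, 2002.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix Roadmap

- **Appendix A** gives the one-step estimates and proves Proposition 2.4.
- **Appendix B** compares different widths in a common space, proving Theorems 4.1 and 5.2(1).
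- **Appendix C** proves Theorem 5.1.
- **Appendix D** proves Theorem 5.2(2) and its corollaries. It depends only on Appendix A.

The only outside results used are textbook martingale inequalities and Gaussian estimates (see, for example, [20]).

## A One-Step Estimates

### A.1 Notation

Constants $c,C>0$ may depend on $M$ and the fixed quantities of Setting 2.2, but never on $d,n,n'$. We take $d$ large. Let $\mathcal F_s$ be generated by both initialisations and the tokens before step $s$. Write $\mathbb E_s,\mathbb P_s$ for conditioning on $\mathcal F_s$, and $\Delta X=X_{s+1}-X_s$.

We write $O_*(\epsilon)$ for a quantity whose conditional $L^q$ norm is at most $C_q\epsilon$ for every $q<\infty$. By Doob's inequality,

$$\text{a process with increments }O_*(1/d)\text{ has martingale part }o_{\mathbb P}(1),\text{ uniformly in }s\le\tau. \tag{1}$$

Let $\Omega_0$ be the event that both initialisations satisfy the following.

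- The norms $\|U_0\|$, $\|R_0\|$, $\|W_{k,0}\|$ and $|v_0|$ are at most $3$.
- $|R_0(e_1-e_2)|\ge1.4$, where $e_j$ are the coordinate vectors.
- $\operatorname{tr}(U_0^\top U_0)/d\ge\frac34$ and $\big(\operatorname{tr}(U_0^\top W_{k,0}^\top W_{l,0}U_0)/d\big)_{k,l}\succeq\frac34I$.

Gaussian norm bounds and Chebyshev's inequality give $\mathbb P(\Omega_0)\to1$, so we may set $\tau=0$ outside $\Omega_0$. All one-step estimates are made on $\{s<\tau\}$, where every weight matrix has bounded operator norm.

Define

$$\gamma=(\gamma^h,\gamma^a)=\Big(\sum_ka_k\nabla G^S_k(z),\ G^S(z)\Big),\qquad \chi=(f-y)\gamma,\qquad \Phi=(R,W_1^\top v,\dots,W_m^\top v).$$

Then $\Theta=U^\top\Phi$, and one SGD step is

$$\begin{aligned}\Delta U&=-\alpha\,\Phi\chi x^\top,&\Delta R&=-\alpha\,Ux(\chi^h)^\top,\\ \Delta W_k&=-\alpha\chi^a_k\,v(Ux)^\top,&\Delta v&=-\alpha\sum_k\chi^a_kW_kUx .\end{aligned} \tag{2}$$

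For every gate considered in this paper, $\chi=O_*(1)$. Bessel's inequality gives $|\mathbb E_s[x\chi^\top]|^2\le\mathbb E_s|\chi|^2$, and the same holds for any random vector in place of $\chi$.

We regard $U,U^\top,W_k,W_k^\top$ as operators on $\mathbb R^d\oplus\mathbb R^n$, extended by zero, and call them *letters*. A *word* $w$ is a product of letters, and $|w|$ is its length. A *word vector* is a word applied to a column of $\Theta_*$, $R$ or $v$. By (2), the increment of such a column or of a letter is a sum of at most $2m$ terms of the forms

$$-\alpha\chi_i\,wx,\qquad-\alpha\chi_i\,(wx)p^\top,\qquad-\alpha\chi_i\,p(wx)^\top, \tag{3}$$

where $|w|\le2$ and $p$ is a word vector of length at most one.

### A.2 The Effective Update

**Lemma A.1.** *For a Top-K run, let $Q=(\Theta,\Theta_*)^\top(\Theta,\Theta_*)$.*

1. *We have $\mathbb E_s[\chi_ix]=(\Theta,\Theta_*)\varphi_i(Q)$. The vectors $\varphi_i(Q)$, the matrix $\mathbb E_s[\chi\chi^\top]$ and $\mathrm{Loss}_s$ are locally Lipschitz functions of $Q$ that do not depend on $d$ or $n$.*
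2. *The columns of $\Theta$ satisfy*
$$\Delta\Theta_i=-\alpha\sum_j\chi_jH_{ij}x+O_*(d^{-3/2}), \tag{4}$$
*where each $H_{ij}\in\mathbb R^{d\times d}$ is a bounded linear combination of words of length at most four.*
3. *The symmetric matrix $\mathcal K_{ij}=\operatorname{tr}(H_{ij})/d$ satisfies $\frac12I\preceq\mathcal K\preceq CI$, and*
$$\Delta\Theta^\top x=-\eta\mathcal K\chi+O_*(d^{-1/2}). \tag{5}$$

*Proof.* For part 1, average $\chi_i$, $\chi_i\chi_j$ or $(f-y)^2$ over $b$ and $\zeta$. The result is a polynomial in $a$ and $g(\Theta_*^\top x)$. Its coefficients are Gaussian convolutions of bounded functions of $h$. It is therefore a smooth function of $(\Theta,\Theta_*)^\top x\sim\mathcal N(0,Q)$, with derivatives of polynomial growth.

Gaussian integration by parts gives the formula for $\mathbb E_s[\chi_ix]$. For any such function $F$, the derivative of $\mathbb EF$ along a segment of covariance matrices is $\frac12\sum_{ij}\dot Q_{ij}\,\mathbb E\,\partial_{ij}F$. This gives the Lipschitz claims.

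For part 2, expand $\Theta=U^\top\Phi$ using (2). The first-order terms give $H_{ij}=\langle\Phi_i,\Phi_j\rangle I+\tilde H_{ij}$. For $k,l\le m$,

$$\tilde H_{kl}=\mathbf 1_{k=l}U^\top U,\qquad \tilde H_{m+k,m+l}=\mathbf 1_{k=l}|v|^2U^\top U+U^\top W_k^\top W_lU,$$

and the mixed blocks vanish.

In each of $\Delta U^\top,\Delta W_k^\top,\Delta R,\Delta v$, the vector containing $x$ stands on the left. A term with $j\ge2$ increments therefore consists of $\alpha^j$, one vector of size $O_*(\sqrt d)$, and scalar factors of size $O_*(1)$. It is $O_*(d^{-3/2})$.

For part 3, a word of fixed length differs from its initial value by a matrix of bounded Frobenius norm. Its trace on $\mathbb R^d$, divided by $d$, thus changes by $O(d^{-1/2})$. The definition of $\Omega_0$ now gives the bounds on $\mathcal K$. Finally, $x^\top H_{ij}x=\operatorname{tr}H_{ij}+O_*(\sqrt d)$, so (4) implies (5). ∎

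**Lemma A.2.** *Let $X_s$ be an adapted process in a Hilbert space, and let $\epsilon\ge0$ be $\mathcal F_0$-measurable. Suppose that, before a stopping time $\bar\tau\le\lceil Td\rceil$,*

$$|\mathbb E_s\Delta X|\le C(\epsilon+|X_s|)/d,\qquad\mathbb E_s|\Delta X|^2\le C(\epsilon+|X_s|)^2/d .$$

*Then $\max_{s\le\bar\tau}|X_s|=O_{\mathbb P}(\epsilon+|X_0|)$.*

*Proof.* For large $C'$, the stopped process $(1+C'/d)^{-s}(\epsilon^2+|X_s|^2)$ is a nonnegative supermartingale. Apply the maximal inequality conditionally on $\mathcal F_0$. ∎

### A.3 Proof of Proposition 2.4

By (2), $|\mathbb E_s\Delta\theta|\le C_M\eta/d$ and $\mathbb E_s|\Delta\theta|^2\le C_M\eta^2/d$, where $C_M$ does not depend on $\eta$. The increments of $|\theta_s-\theta_0|^2$ are $O_*(1/d)$. By (1), uniformly in $s\le\tau$,

$$|\theta_s-\theta_0|^2\le2\sum_{u<s}|\theta_u-\theta_0|\,|\mathbb E_u\Delta\theta|+C_M\eta^2s/d+o_{\mathbb P}(1)\le Cs/d+o_{\mathbb P}(1). \tag{6}$$

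This proves the first claim.

For the second, let $C_0$ denote constants that may depend on $T_0$, but not on $M$ or $\eta$. Given $M$, take $\eta_0$ so small that $C_M\eta_0T_0\le\frac12$. Then $\sum_{s<\tau}|\Delta\theta|^2\le1$ with probability tending to one. The bounds below hold in the same sense.

Since $2\langle v,\Delta v\rangle=-2\alpha(f-y)f\le\alpha y^2-\alpha(f-y)^2$, we obtain

$$|v_s|^2+\alpha\sum_{u<s}(f_u-y_u)^2\le C_0 .$$

By (2), the matrices

$$\sum_kW_kW_k^\top-vv^\top\qquad\text{and}\qquad UU^\top-RR^\top-\sum_kW_k^\top W_k$$

change only through terms quadratic in $\Delta\theta$. Hence $\|W_k\|\le C_0$ and $\|U\|^2\le C_0+|R|^2$.

For both gates, $|\langle z,\nabla G^S_k(z)\rangle|$ is bounded. For softmax this follows from $G^S_kG^S_l\le e^{-|z_k-z_l|}$. Therefore

$$|\langle R,\Delta R\rangle|=\alpha|\langle h,\chi^h\rangle|\le\alpha(f-y)^2+C_0\alpha|a|^2(1+|b|)^2 .$$

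The last term has conditional mean at most $C_0\alpha(1+|R|^2)$. By (1) and Gronwall's inequality, $|R_s|\le C_0$.

It follows that $|\mathbb E_s\Delta\theta|\le C_0\alpha$. The first inequality in (6) then gives $\varrho^2\le C_0\varrho+1$ for $\varrho=\max_{s\le\tau}|\theta_s-\theta_0|$. Choose $M$ above the resulting bound on $\varrho$, and then choose $\eta_0$. The same argument applies to the second run. ∎

## B Comparing Different Widths

### B.1 The Initial Gram Matrices

Let $E=(U_0,R_0,v_0)\in\mathbb R^{n\times(d+m+1)}$. In this appendix, words use only the $2m$ initial letters $W_{k,0},W_{k,0}^\top$.

**Lemma B.1.** *For each word $w$ there is a number $\bar w$, independent of $n$ and $d$, such that*

$$\mathbb E\big[\|E^\top wE-\bar wI\|\,\mathbf 1_{\Omega_0}\big]\le C^{|w|+1}\sqrt{d/n}.$$

*Proof.* Condition on the expert matrices. For unit vectors $p_1,p_2$, the Hanson–Wright inequality gives

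$$\mathbb P\Big(\big|p_1^\top\big(E^\top wE-\tfrac{\operatorname{tr}w}{n}I\big)p_2\big|>\lambda\|w\|\Big)\le2e^{-cn\min(\lambda^2,\lambda)}.$$

A union bound over two $\frac14$-nets shows that the corresponding operator norm has mean at most $C\|w\|\sqrt{d/n}$. It remains to control $\operatorname{tr}(w)/n$ for $k=|w|\ge1$.

Wick's formula gives $\mathbb E\operatorname{tr}(w)/n=\sum_{j\ge0}N_jn^{-j}$, with nonnegative integers $N_j$ independent of $n$. Set $\bar w=N_0$. Gaussian norm bounds give $\mathbb E\|W_{1,0}\|^{2k}\le C^k$ whenever $k\le n$. Evaluating Wick's formula at width $k$ therefore gives $\sum_jN_jk^{-j}\le C^k$.

For $k\le n$, the bias $\sum_{j\ge1}N_jn^{-j}$ is thus at most $kC^k/n$. The Gaussian Poincaré inequality bounds the variance by $k^2C^k/n^2$. For $k>n$, on $\Omega_0$ we have $|\operatorname{tr}(w)/n-\bar w|\le C^k\le kC^k/n$. ∎

### B.2 Proof of Theorem 4.1

We write both runs as one recursion in a common space. The width and the seed will enter through a single operator.

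**The common space.** Let $\mathcal H$ be the space of square-summable families $(p_w)_w$ with $p_w\in\mathbb R^{d+m+1}$. For a large constant $\rho$, define

$$\iota:\mathcal H\to\mathbb R^n,\qquad\iota p=\sum_w\rho^{-|w|}wEp_w,\qquad\Gamma=\iota^*\iota .$$

Summing over blocks and using Lemma B.1 gives, on $\Omega_0$,

$$\|\Gamma\|,\|\Gamma'\|\le C,\qquad\|\Gamma-\Gamma'\|=O_{\mathbb P}(\sqrt{d/n}). \tag{7}$$

Prepending a letter to the index $w$ and multiplying by $\rho$ defines bounded operators $V_k,V_k^\sharp$ on $\mathcal H$. They satisfy $\iota V_k=W_{k,0}\iota$ and $\iota V_k^\sharp=W_{k,0}^\top\iota$, and they are the same for both runs.

Let $\hat U_0,\hat R_0,\hat v_0$ be the coordinate embeddings at the empty word, and let $\hat W_{k,0}=0$. Put $\hat\Phi=\big(\hat R,((V_k^\sharp+\hat W_k^*\Gamma)\hat v)_k\big)$, and define

$$\begin{aligned}\Delta\hat U&=-\alpha\hat\Phi\chi x^\top,&\Delta\hat R&=-\alpha\hat Ux(\chi^h)^\top,\\ \Delta\hat W_k&=-\alpha\chi^a_k\hat v(\hat Ux)^*,&\Delta\hat v&=-\alpha\sum_k\chi^a_k(V_k+\hat W_k\Gamma)\hat Ux .\end{aligned} \tag{8}$$

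Induction using (2) gives

$$U=\iota\hat U,\quad R=\iota\hat R,\quad v=\iota\hat v,\quad W_k=W_{k,0}+\iota\hat W_k\iota^*,\quad\Theta=\hat U^*\Gamma\hat\Phi .$$

Let $\hat\theta=(\hat U-\hat U_0,\hat R,\hat v,(\hat W_k)_k)$, with the Hilbert–Schmidt norm. Then $\hat\theta_0=\hat\theta'_0$.

**The lifted weights are bounded.** We have

$$\hat W_k\Gamma\hat U=(\hat W_k\iota^*)U,\qquad \hat W_k^*\Gamma\hat v=(\hat W_k^*\iota^*)v,$$

$$\Delta(\hat W_k\iota^*)=-\alpha\chi^a_k\hat v(Ux)^\top,\qquad\Delta(\hat W_k^*\iota^*)=-\alpha\chi^a_k\hat Uxv^\top .$$

Thus $\big(\hat U-\hat U_0,\hat R,\hat v,(\hat W_k\iota^*,\hat W_k^*\iota^*)_k\big)$ follows an affine recursion. Its coefficients involve only $x\chi^\top$ and operators that are bounded before $\tau$. Lemma A.2 with $\epsilon=1$ shows that its maximum up to $\tau$ is $O_{\mathbb P}(1)$.

Stop this process at a large constant and apply Lemma A.2 to $\hat W_k$. This gives $\max_{s\le\tau}|\hat\theta_s|=O_{\mathbb P}(1)$. At an arbitrarily small cost in probability, we may therefore stop both runs when $|\hat\theta|+|\hat\theta'|$ exceeds a large constant.

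**The lifted weights stay close.** Write (8) as $\Delta\hat\theta=-\alpha\mathcal J(\hat\theta,\Gamma)[x\chi^\top]$, where $\mathcal J(\hat\theta,\Gamma)$ is a linear map. Both $\mathcal J$ and $\Theta$ are bounded and Lipschitz in $(\hat\theta,\Gamma)$ on bounded sets, with constants independent of the dimensions.

Under either hypothesis, the two runs apply the same smooth gate to a given token. Hence

$$|\chi-\chi'|\le C(1+|a|+|a'|+|y|)^2\,|(\Theta-\Theta')^\top x|=O_*(|\Theta-\Theta'|).$$

It follows that

$$|\mathbb E_s[x(\chi-\chi')^\top]|\le C|\Theta-\Theta'|,\qquad\mathbb E_s|x(\chi-\chi')^\top|^2\le Cd\,|\Theta-\Theta'|^2 .$$

Lemma A.2 now applies to $\hat\theta-\hat\theta'$ with $\epsilon=\|\Gamma-\Gamma'\|$. Together with (7), this proves the theorem. ∎

### B.3 Proof of Theorem 5.2(1)

If $S\ne S'$, then some pair $j,k$ satisfies $|z_j-z_k|\le2|h-h'|$. Given $x$, the variable $z_j-z_k$ has bounded density. This and the Cauchy–Schwarz inequality give

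$$\mathrm{Route}_s\le C|\Theta_s-\Theta'_s|,\qquad\mathrm{Pred}_s\le C|\Theta_s-\Theta'_s|^2+C\sqrt{\mathrm{Route}_s}. \tag{9}$$

Let the second run replay the routes of the first. Stop also when $|\Theta_s-\Theta'_s|>\lambda\sqrt{d/n}$. By Theorem 4.1, this happens before $\tau$ with probability tending to zero as $\lambda\to\infty$, uniformly in large $d$.

By (9), the probability that the second run would have chosen a different set at some earlier step is at most $C\lambda d\sqrt{d/n}\to0$. If it never would have, the replayed and free runs coincide up to $\tau$. The remaining claim follows from (9). ∎

## C Proof of Theorem 5.1

A *moment of length $k$* is a scalar $q=p^\top L_1\cdots L_k\tilde p$, where the $L_i$ are current letters and $p,\tilde p$ are columns of $\Theta_*$, $R$ or $v$. The entries of $Q$ are moments of length at most four.

Choose $C_1\ge1$ bounding the norms of all letters and columns before $\tau$, and let $\rho=2C_1$. Define

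$$\epsilon_s=\sup_q\rho^{-k}|q_s-q'_s|,$$

where $k$ is the length of $q$. By Lemma A.1(1), it suffices to prove $\max_{s<\tau}\epsilon_s=o_{\mathbb P}(1)$.

**Initial moments and traces.** Split an initial moment, or an initial word acting on $\mathbb R^d$, at each passage through $\mathbb R^d$. This writes it in terms of blocks of the matrices $E^\top wE$ from Lemma B.1. Since $d/n\to0$, each fixed initial moment differs between the runs by $o_{\mathbb P}(1)$.

The same holds for the normalised trace $\mathfrak t=\operatorname{tr}_{\mathbb R^d}(w)/d$ of each fixed word. As in Lemma A.1(3), these traces change by $O(d^{-1/2})$ before $\tau$.

**One step.** Number the factors of $q$ from $0$ to $k+1$, and expand $\Delta q$ using (3). An inner product containing one copy of $x$ is $O_*(1)$. One containing two copies equals $d\,\mathfrak t+O_*(\sqrt d)$ for some normalised trace $\mathfrak t$.

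Up to $O_*(d^{-3/2})$, only two kinds of term remain. The first has one increment. The second has two increments, whose copies of $x$ lie in the same inner product. Both kinds are $O_*(1/d)$. Lemma A.1(1) gives

$$\mathbb E_s\Delta q=\frac1d\sum_{0\le i\le j\le k+1}\ \sum\ \varphi(Q)\,\mathfrak t\,q_1q_2+O_k(d^{-3/2}). \tag{10}$$

Here $i,j$ are the positions of the increments, with $i=j$ for a single increment. Each inner sum has at most $C$ terms, and $\varphi$ belongs to a fixed finite family of locally Lipschitz functions. The moments $q_1,q_2$ and the trace $\mathfrak t$ have lengths at most $i+5$, $k-j+5$ and $j-i+5$, respectively. Absent factors equal one. The expression is the same for both runs.

**Comparison.** Subtract the sums in (10) for the two runs, one factor at a time. For fixed $k$, the differences of traces contribute $o_{\mathbb P}(1)$. The differences of $\varphi(Q)$, $q_1$ and $q_2$ contribute at most

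$$C\epsilon_s\sum_{i\le j}\big(C_1^k+\rho^iC_1^{k-i}+\rho^{k-j}C_1^j\big)=C\epsilon_s\rho^k\sum_{i\le j}\big(2^{-k}+2^{i-k}+2^{-j}\big)\le C\epsilon_s\rho^k .$$

The last constant does not depend on $k$.

Fix $k_0$. For the finitely many moments of length at most $k_0$, use this estimate and (1). For longer moments, use $|q|\le C_1^{k+2}$. Uniformly in $s<\tau$, this gives

$$\epsilon_s\le C2^{-k_0}+o_{\mathbb P}(1)+\frac Cd\sum_{u<s}\epsilon_u .$$

Apply Gronwall's inequality, let $d\to\infty$, and then let $k_0\to\infty$. ∎

## D The Routing Avalanche

Let $\Pi=I-\frac1m\mathbf 1\mathbf 1^\top$, and define

$$D_s=(B_s-B'_s)\Pi,\qquad\delta_s=|D_s| .$$

We first show that $\delta_s$ starts well above $1/d$ and that the experts become distinct. We then show that tokens leave lasting marks on $D_s$ at a rate at least $c\delta_s$. Iterating this estimate proves the theorem.

### D.1 The Seed

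**Lemma D.1.** *There is $t_0\in(0,\frac12]$ such that, with probability tending to one, $\delta_s\ge\frac13\sqrt{d/n}$ for all $s\le t_0d$ with $s<\tau$.*

*Proof.* By (6), we can choose $t_0$ so that $|\theta_s-\theta_0|\le\frac14$ on this range, with probability tending to one. Then $|R_s(e_1-e_2)|\ge1$.

Fix $s\le d/2$, and let $P$ project onto the orthogonal complement of $x_0,\dots,x_{s-1}$. By (2), $U_sP=U_0P$, and $R_s$ depends on $U_0$ only through $U_0(I-P)$.

Condition on the tokens, on $U_0(I-P)$, and on all other initial weights of both runs. The vector $P(B_s-B'_s)(e_1-e_2)$ is then Gaussian with covariance

$$n^{-1}|R_s(e_1-e_2)|^2P,\qquad\operatorname{rank}P\ge d/2 .$$

Suppose $|R_s(e_1-e_2)|\ge1$. Whatever the mean of this vector, its norm is at least $\frac12\sqrt{d/n}$, except with probability $e^{-cd}$. Its norm is also at most $\sqrt2\,\delta_s$. A union bound over $s$ completes the proof. ∎

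### D.2 The Experts Become Distinct

**Lemma D.2.** *For every $t_1>0$ there is $\lambda_0>0$ such that, with probability tending to one, $A_s^\top A_s\succeq\lambda_0I$ for all $s\in[t_1d,\tau)$.*

*Proof.* Fix a unit vector $e\in\mathbb R^m$, and write $\tilde e=(\tilde e^h,\tilde e^a)=\mathcal K(0,e)$. Then $|\tilde e^a|\ge\langle\tilde e^a,e\rangle\ge\frac12$.

Choose $C$ with $\mathbb P_s(|h|\le C)\ge\frac12$. On $\{|h|\le C,\ |z|\le1\}$, the law of $(x,z)$ dominates a constant multiple of the product of Gaussian and Lebesgue measure. This restricted product measure is invariant under $x\mapsto-x$. At fixed $z$, that map negates $\gamma^h$ and preserves $\gamma^a$. Hence

$$\mathbb E_s\langle\tilde e,\chi\rangle^2\ge\sigma^2\,\mathbb E_s\langle\tilde e,\gamma\rangle^2\ge c\int_{|z|\le1}\langle\tilde e^a,G(z)\rangle^2\,\mathrm dz\ge c' .$$

The last step uses the linear independence of $G_1,\dots,G_m$ on the unit ball. To see this, restrict to the open set where a given $S$ is selected, on which the functions $G^S_k$, $k\in S$, are independent.

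We have $|\Delta A\,e|\ge|x^\top\Delta A\,e|/|x|$, and $|x|^2\le2d$ except with probability $e^{-cd}$. Thus (5) gives $\mathbb E_s|\Delta A\,e|^2\ge c/d$. By (4), $|\mathbb E_s\Delta A|\le C/d$. Therefore

$$\mathbb E_s\Delta|Ae|^2\ge\frac{c-C|A_se|}{d}\ge\frac{c'-C'|A_se|^2}{d}.$$

The entries of $\Delta(A^\top A)$ are $O_*(1/d)$. By (1), the martingale part of $|Ae|^2$ is $o_{\mathbb P}(1)$, uniformly in $s$ and $e$. Solving the recursion gives $|A_se|^2\ge c\min(s/d,1)-o_{\mathbb P}(1)$. ∎

### D.3 Training Remembers a Token

Fix a step $s$ and its input $x_s$. Let $\rho^2=18(2m+2)$. For a formal word $w$, let $w_0$ be its value at initialisation. Define a linear map $\Lambda$ from $\mathbb R^d\oplus\mathbb R^n$ to sequences indexed by words:

$$(\Lambda p)_w=\rho^{-|w|}\langle w_0x_s,p\rangle .$$

On $\Omega_0$ we have $\sum_w\rho^{-2|w|}\|w_0\|^2\le2$. For each initial letter $L_0$, it follows that

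$$|\Lambda|^2\le2|x_s|^2,\qquad|\Lambda L_0p|\le\rho|\Lambda p|,\qquad|\langle x_s,p\rangle|\le|\Lambda p| . \tag{11}$$

Let $\Xi_u$ be the matrix formed by placing side by side $\Theta_*$, $R_u$, $v_u$ and the differences $L_u-L_0$ for all letters $L$. Put

$$Y_u=|\Lambda\Xi_u| .$$

This measures the alignment of the weights at step $u$ with the directions generated by $x_s$. Since $x_s$ is independent of $\mathcal F_s$, and by (3) and (11),

$$\mathbb E_sY_s^2\le2|\Xi_s|^2\le C,\qquad Y_{s+1}\le Y_s+C|\chi_s|\,|x_s|^2/d . \tag{12}$$

Call step $s$ *$\bar C$-regular* if $|x_s|^2\le2d$ and $Y_{s+1},Y'_{s+1}\le\bar C$.

**Lemma D.3 (Memory).** *Fix $\bar C,\kappa>0$. If $s$ is $\bar C$-regular and $1\le\ell\le d$, then*

$$\mathbb P_{s+1}\Big(|(D_u-D_{s+1})^\top x_s|>\kappa\ \text{ for some }u\in(s,s+\ell]\text{ with }u<\tau\Big)\le C(\ell/d)^2 .$$

*Proof.* Let $s<u<\tau$. By (11), a current letter satisfies $|\Lambda L_up|\le\rho|\Lambda p|+Y_u|p|$. Hence any current word $w$ of bounded length satisfies

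$$|\Lambda wp|\le C(|\Lambda p|+Y_u|p|).$$

In particular, $|\Lambda p|\le CY_u$ for each word vector $p$ of bounded length.

Now apply $\Lambda$ to the increments (3). By Lemma A.1(1), $\mathbb E_u[\chi_ix_u]$ is a bounded combination of word vectors. Also, $|\Lambda x_u|=O_*(|\Lambda|)=O_*(\sqrt d)$. Thus

$$|\mathbb E_u\Lambda\Delta\Xi|\le CY_u/d,\qquad|\Lambda\Delta\Xi|=O_*\big((1+Y_u)/\sqrt d\big).$$

Expanding the square gives $\mathbb E_u(1+Y_{u+1}^2)^2\le(1+C/d)(1+Y_u^2)^2$. By regularity,

$$\mathbb E_{s+1}\big[Y_u^4\,\mathbf 1_{u<\tau}\big]\le C. \tag{13}$$

By (4), the increment of $\langle x_s,\Theta_i\rangle$ at step $u$ is

$$-\alpha\sum_j\chi_j\langle x_s,H_{ij}x_u\rangle+O_*(1/d)=O_*(d^{-1/2}).$$

The vector $H_{ij}\mathbb E_u[\chi_jx_u]$ is again a bounded combination of word vectors. By (11), the conditional mean of this increment is therefore at most $C(1+Y_u)/d$ in absolute value.

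Over $\ell$ steps, stopped at $\tau$, (13) bounds the maximal accumulated mean by $C\ell/d$ in $L^4$. The Burkholder–Davis–Gundy inequality bounds the maximal martingale part by $C\sqrt{\ell/d}$ in $L^4$. Apply Markov's inequality to both runs. ∎

### D.4 Flips Leave Marks

**Lemma D.4.** *Given $\lambda_0>0$, there are $\kappa,\bar C,c,C>0$ such that, on $\{s<\tau,\ A_s^\top A_s\succeq\lambda_0I\}$,*

$$\mathrm{Route}_s\ge c\delta_s,\qquad\mathrm{Pred}_s\ge c\delta_s,$$

$$\mathbb P_s\big(|D_{s+1}^\top x_s|\ge2\kappa\text{ and }s\text{ is }\bar C\text{-regular}\big)\ge c\delta_s-Cd^{-2}.$$

*Proof.* Put $\psi=\Pi(\mathcal K\gamma)^h$, where the superscript selects the first $m$ coordinates. By (5),

$$D_{s+1}^\top x=D_s^\top x-\eta\big[(f-y)\psi-(f'-y)\psi'\big]+O_*(d^{-1/2}). \tag{14}$$

We choose suitable sets of $x$, then $b$, then $\zeta$.

**The jump at a tie.** Since $\sum_{j<k}|D_s(e_j-e_k)|^2=m\delta_s^2$, some pair satisfies $|D_s(e_j-e_k)|\ge\delta_s/\sqrt m$. Fix a point $z^*$, depending only on this pair, with $z^*_j=z^*_k$, exactly $K-1$ larger coordinates, and no other tie. Near $z^*$, the selected set is $S_+\ni j$ on one side of the hyperplane $\mathcal P=\{z_j=z_k\}$ and $S_-\ni k$ on the other.

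Regard $x$ and $z$ as separate variables. Across $\mathcal P$, the output $f$ jumps by $G_j^{S_+}(z)(a_j-a_k)$. At $z^*$, the jump of $\psi$ is

$$\Pi\,\mathcal K_{hh}JA_s^\top x+\text{a vector independent of }x, \tag{15}$$

where $J=\nabla G^{S_+}(z^*)-\nabla G^{S_-}(z^*)$ and $\mathcal K_{hh}$ is the upper-left block of $\mathcal K$.

The $\{j,k\}$ principal submatrix of $J$ is diagonal with nonzero diagonal entries. For softmax this uses $K\ge2$. Thus $J$ has rank at least two. Since $\mathcal K_{hh}\succeq\frac12I$ and $A_s^\top A_s\succeq\lambda_0I$, the second singular value of $\mathcal K_{hh}JA_s^\top$ is at least $c$. The projection $\Pi$ removes only one direction. Hence (15) has a Gaussian component with variance at least $c$.

**Choice of $x$.** Let $\mu=h'-h$. By Gaussian small-ball bounds, Markov's inequality and (12), there are $\kappa_1,C_2>0$ such that all the following hold with conditional probability at least $\frac12$:

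- $|x|^2\le2d$, and $|\Theta^\top x|,|\Theta'^\top x|,|\Theta_*^\top x|,Y_s,Y'_s\le C_2$;
- $|\mu_j-\mu_k|\ge\kappa_1\delta_s$;
- the jumps of $f$ and $\psi$ at $z^*$ have norm at least $\kappa_1$.

Fix such an $x$.

**Choice of $b$.** Regard both runs as functions of $z=h+b$, so that the second run sees $z+\mu$. The density of $z$ is bounded below near $z^*$. Wherever the selected sets are constant, $f,f',\psi,\psi'$ are $C$-Lipschitz in $z$.

Take a ball in $\mathcal P$ about $z^*$ of small constant radius. On it, both jumps are at least $\kappa_1/2$, and no other tie of the first run is nearby.

The ties of the second run lie on the hyperplanes $\{z_i+\mu_i=z_l+\mu_l\}$. The one with $\{i,l\}=\{j,k\}$ is parallel to $\mathcal P$, at distance at least $\kappa_1\delta_s/\sqrt2$. The others cross $\mathcal P$ at fixed angles. Delete the points within a small constant distance of these others. At least half the ball remains, whatever the value of $\mu$.

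Through each remaining point, take the normal segment of half-length $c_0\delta_s$. Recall that $\delta_s\le C$. For small $c_0$, the set $S'$ is constant on the segment, while $S$ changes exactly at its midpoint. Therefore $S\ne S'$ on at least one half.

The differences $f-f'$ and $\psi-\psi'$ jump by at least $\kappa_1/2$ at the midpoint and are $C$-Lipschitz on each half. After decreasing $c_0$, each has norm at least $\kappa_1/8$ on at least one half. By Fubini's theorem, each of the events

$$S\ne S',\qquad|f-f'|\ge\kappa_1/8,\qquad|\psi-\psi'|\ge\kappa_1/8$$

has probability at least $c\delta_s$ over $b$. This proves the first two claims.

**Choice of $\zeta$.** On the third event, the main term of (14) is affine in $\zeta$, with slope $\eta\sigma(\psi-\psi')$. This slope has norm at least $3\kappa:=\eta\sigma\kappa_1/8$. The main term therefore has norm at least $3\kappa$ outside an interval of length two. In particular, it does so on a subset of $[-2,2]$ of probability at least $c$.

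On that subset $|\chi|,|\chi'|\le C$, so (12) shows that $s$ is $\bar C$-regular for a constant $\bar C$. The error in (14) exceeds $\kappa$ with probability at most $Cd^{-2}$, by its fourth-moment bound. ∎

### D.5 One Generation of the Avalanche

Fix $t\in(0,T)$ and let $t_1=\min(t,t_0)/2$. Take $\lambda_0$ from Lemma D.2 and $\kappa,\bar C$ from Lemma D.4. Constants may now depend on $t$.

Let $\tau_1$ be the minimum of $\tau$ and the first $s\ge t_1d$ at which $A_s^\top A_s\succeq\lambda_0I$ fails. Let $\Omega_1$ be the event

$$\Big\|\sum_{s<\lceil Td\rceil}x_sx_s^\top\Big\|\le Cd .$$

For large $C$, both $\Omega_1$ and $\{\tau_1=\tau\}$ have probability tending to one.

**Lemma D.5.** *There are $c_1,C>0$ with the following property. Take integers $s_0\ge t_1d$ and $1\le\ell\le d/3$, and a number $\delta\ge1/d$. Outside an event of probability at most*

$$C\Big(\frac1{\ell\delta}+\frac{\ell^2}{d^2}\Big),$$

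*the following holds on $\Omega_1$. If $\delta_s\ge\delta$ for all $s\in[s_0,s_0+\ell)$ with $s<\tau_1$, then*

$$\delta_u\ge c_1\sqrt{\delta\ell/d}\qquad\text{for all }u\in[s_0+\ell,\,s_0+3\ell)\text{ with }u<\tau_1 .$$

*Proof.* Call $s\in[s_0,s_0+\ell)$ *active* if $s<\tau_1$ and $\delta_s\ge\delta$. Call an active step *marked* if it is $\bar C$-regular and $|D_{s+1}^\top x_s|\ge2\kappa$. By Lemma D.4 and $\delta\ge1/d$, an active step is marked with conditional probability at least $\pi:=c\delta$. We may assume $\pi\le1$, since otherwise no step is active.

Let $I_s=1$ if $s$ is marked or inactive, and $I_s=0$ otherwise. Successive conditioning gives

$$\mathbb E\exp\Big(-\sum_sI_s\Big)\le\exp\big(-(1-e^{-1})\pi\ell\big).$$

Hence $\sum_sI_s\ge F:=\lceil\pi\ell/2\rceil$, except with probability $C/(\ell\delta)$.

Call a marked step $s$ *forgotten* if $|D_u^\top x_s|<\kappa$ for some $u\in(s,s+3\ell]$ with $u<\tau$. Whether $s$ is among the first $F$ marked steps is determined by $\mathcal F_{s+1}$. By Lemma D.3, the expected number of forgotten steps among these is at most $CF(\ell/d)^2$. Except with probability $C(\ell/d)^2$, at most $F/2$ of them are forgotten.

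Now assume the hypothesis, and take $u$ as in the conclusion. Every step in $[s_0,s_0+\ell)$ is then active. So at least $F/2$ steps are marked and not forgotten. On $\Omega_1$,

$$\kappa^2F/2\le\sum_{s_0\le s<s_0+\ell}|D_u^\top x_s|^2\le Cd\,\delta_u^2 .$$

Since $F\ge c\delta\ell/2$, the claim follows. ∎

### D.6 Proof of Theorem 5.2(2)

Let $\delta^{(0)}=\frac13\sqrt{d/n}$. The assumption $n=o(d^3)$ says exactly that $d\,\delta^{(0)}\to\infty$. Put $c_2=c_1^2/4$, and fix $0<\nu\le t_1/3$.

Choose integers $\ell_0,\ell_1$ such that

$$\sqrt d\ll\ell_1\le\ell_0\ll d,\qquad\ell_0\delta^{(0)}\to\infty,\qquad c_2\ell_1/d\le c_1\sqrt{\delta^{(0)}\ell_0/d}.$$

To do so, choose $\ell_0$ first. The right side of the last inequality is then much larger than $d^{-1/2}$, so $\ell_1$ exists. For $j\ge1$, set

$$\ell_{j+1}=\min(2\ell_j,\lfloor\nu d\rfloor),\qquad\delta^{(j)}=c_2\ell_j/d .$$

For every $j\ge0$ and large $d$, these choices satisfy

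$$\ell_{j+1}\le2\ell_j,\qquad\delta^{(j)}\ge1/d,\qquad\delta^{(j+1)}\le c_1\sqrt{\delta^{(j)}\ell_j/d}.$$

Starting at $\lceil t_1d\rceil$, divide time into consecutive windows of lengths $\ell_0,\ell_1,\dots$. Lemma D.1 gives $\delta_s\ge\delta^{(0)}$ in window $0$. By induction using Lemma D.5, we have $\delta_s\ge\delta^{(j)}$ for all $s<\tau_1$ in window $j$, outside the following exceptional events.

- Window $0$ contributes probability $o(1)$.
- The windows with $j\ge1$ and $\ell_j<\lfloor\nu d\rfloor$ have doubling lengths. They contribute at most
$$C\sum_j\Big(\frac d{\ell_j^2}+\frac{\ell_j^2}{d^2}\Big)\le\frac{Cd}{\ell_1^2}+C\nu^2=o(1)+C\nu^2 .$$
- At most $C/\nu$ further windows begin before $Td$. Each contributes $o(1)+C\nu^2$.

The total is $C\nu+o(1)$.

The windows shorter than $\lfloor\nu d\rfloor$ end by step $\lceil t_1d\rceil+\ell_0+2\nu d\le td$. Thus, except with probability $C\nu+o(1)$,

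$$\delta_s\ge c_2\nu/2\qquad\text{for all }s\in[td,\tau).$$

By Lemma D.4, $\min(\mathrm{Route}_s,\mathrm{Pred}_s)\ge c\nu$ on the same range. Taking $\nu=\varepsilon/c$ proves the theorem for small $\varepsilon$. Enlarging $C$ covers all other $\varepsilon$. ∎

### D.7 Proofs of the Corollaries

*Corollary 5.3.* Take a second independent run of the same width, and let $\mathcal E'$ be its corresponding event. Given the tokens, $\mathcal E$ and $\mathcal E'$ are independent and equally likely. Jensen's inequality gives $\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\mathcal E')$.

On this intersection, $s<\tau$ and $\mathrm{Route}_s<2\varepsilon$. In the version for predictors, $s<\tau$ and $\mathrm{Pred}_s<4\varepsilon$. Apply Theorem 5.2(2). ∎

*Corollary 5.4.* In the proof of Theorem 5.2(2), independence of the two initialisations is used only in Lemma D.1. In that proof, condition on $\tilde U(I-P)$ in place of $U_0(I-P)$. The covariance is multiplied by $\xi^2$, so the lemma holds with the lower bound $\delta^{(0)}=\frac13\xi\sqrt{d/n}$. By assumption $d\,\delta^{(0)}\to\infty$, and Section D.6 applies unchanged. ∎
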